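# Stochastic first-order methods: beating primal averaging via gradient replay, and sharp minimax constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Bach (2019) showed that primal averaging minimizes an expectation of $L$-smooth convex functions to accuracy $LR^2/(2(N+1))$ with $N$ stochastic gradients, when the model is over-parameterized and $R$ bounds the initial distance to a solution. A gradient variance $\sigma_\star^2$ at the optimum adds $\sigma_\star R/\sqrt{N+1}$. To our knowledge, neither leading constant has been lowered since. We lower both by following stochastic gradient descent with a short phase that evaluates fresh samples at old iterates. With $N$ gradient evaluations, this method has the guarantee of $6N/5$ steps of primal averaging, for every $\sigma_\star\ge0$. For $\sigma_\star>0$, a second tuning reaches $(1+o(1))\,\sigma_\star R/(2\sqrt N)$, which saves a factor of four in gradient evaluations. We prove that no estimator has a smaller constant. For $\sigma_\star=0$, we also determine the best accuracy obtainable from $N$ samples. It is $(\mathfrak s/8+o(1))LR^2/N$, where $\mathfrak s=1.6616\ldots$ is Somos's quadratic recurrence constant.

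## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\{f(x)\equiv \mathbb E_i f_i(x)\},\tag{Opt}$$
where each $f_i$ is convex and $L$-smooth. The index set may be finite or infinite. A method draws independent indices and evaluates gradients of the corresponding components.

Let $x_\star$ be a minimizer, let $f_\star=f(x_\star)$, and assume that
$$\|x_0-x_\star\|\le R,\qquad \mathbb E_i\|f_i'(x_\star)\|^2\le\sigma_\star^2 .$$
The over-parameterized case is $\sigma_\star=0$. Define
$$\mathcal B(k)=\frac{LR^2}{2k}+\frac{\sigma_\star R}{\sqrt k}.$$
With the best constant step-size, Theorems 8 and 15 of Taylor and Bach (2019) give an expected error of at most $\mathcal B(N+1)$ after $N$ gradient evaluations. The order in $N$ is optimal, so we ask by what factor the cost of reaching a given accuracy can be reduced.

### 1.1 Preliminaries

We assume that $(x,i)\mapsto f_i(x)$ is measurable and that $f$ is finite. Averaging the usual inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives, for all $x,u$,
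$$f(u)\ge f(x)+\langle f'(x);u-x\rangle+\tfrac1{2L}\mathbb E_i\|f_i'(x)-f_i'(u)\|^2.\tag{1}$$
Let $H>L$ and $\tau=\sigma_\star^2/(2(H-L))$. When $\sigma_\star=0$, we also allow $H=L$ with $\tau=0$. Taking $u=x_\star$ and using $\frac{\|a\|^2}{H}\le\frac{\|a-c\|^2}{L}+\frac{\|c\|^2}{H-L}$ gives
$$f(x)-f_\star\le\tau+\langle f'(x);x-x_\star\rangle-\tfrac1{2H}\mathbb E_i\|f_i'(x)\|^2.\tag{2}$$

The *minimax risk* is
$$\mathcal R_N=\sup_d\ \inf_{\hat x}\ \sup_{\text{problems}}\ \mathbb E f(\hat x)-f_\star .$$
The inner supremum is over problems in $\mathbb R^d$ with parameters $(L,R,\sigma_\star)$. The infimum is over all randomized estimators that receive $N$ independent components in full. Lower bounds on $\mathcal R_N$ therefore apply to first-order methods with $N$ gradient evaluations.

### 1.2 Contributions

Our main contribution is a first-order method that improves on primal averaging under the same assumptions on the problem and with the same number of gradient evaluations (Theorems 2 and 3). It uses one operation that primal averaging does not: a small fraction of the sampled components are differentiated at two points.

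We then measure how much room is left. For $\sigma_\star>0$, the method has the optimal leading constant (Theorem 4). For $\sigma_\star=0$, we find the leading constant of $\mathcal R_N$ (Theorem 5).

| | $N$ counts | $\sigma_\star=0$: factor of $LR^2/N$ | $\sigma_\star>0$: factor of $\sigma_\star R/\sqrt N$ |
|---|---|---|---|
| Primal averaging, averaged SGD | gradients | $1/2$ | $1$ |
| Gradient replay (Theorems 2, 3) | gradients | $5/12$ | $1/2$ |
| Bagged projections (Theorem 5) | samples | $\mathfrak s/8=0.2077\ldots$ | not applicable |
| Lower bounds (Theorems 4, 5) | either | $\mathfrak s/8$ | $1/2$ |

*Table 1: Leading constants as $N\to\infty$.*

### 1.3 Prior works

**Variance at the optimum and over-parameterization.** Non-asymptotic analyses of stochastic gradient descent (SGD) in these settings go back to Srebro et al. (2010) and Bach and Moulines (2011). Lower bounds that match up to constants are given by Woodworth and Srebro (2021). The sharpest upper bound we know is Theorem 4.1 of Cortild et al. (2025). For averaged SGD with step-size $\gamma<1/L$ and $N$ gradients, it reads
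$$\frac{LR^2}{2(1+\gamma LN)}+\frac{\gamma\sigma_\star^2}{2(1-\gamma L)}.$$
After tuning, it has the same leading terms as $\mathcal B(N)$. Recent bounds for the last iterate (Attia et al., 2025; Schliserman and Koren, 2026) match the order of $\mathcal B(N)$ up to logarithmic factors.

**Exact analyses under uniformly bounded variance.** For a generic unbiased oracle with variance $\sigma^2$, Grimmer and Shen (2026) and Condat and Richtárik (2026) find the optimal step-size schedules of SGD and proximal SGD. Their error is $(1+o(1))\sigma R/\sqrt N$. Theorem 3 halves this constant by using the fact that the oracle consists of gradients of smooth convex components.

**Variance reduction.** Our method uses the control variate of SVRG (Johnson and Zhang, 2013) with fresh samples, as Frostig et al. (2015) do. Its reference points are past iterates, as in SAGA (Defazio et al., 2014). Its query points are pulled towards these references, as in Katyusha (Allen-Zhu, 2017).

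**Aggregation of interpolators.** Averaging over subsamples is due to Breiman (1996). It yields order-optimal realizable classifiers (Hanneke, 2016; Larsen, 2023), and Wu and Sun (2023) study it for minimum-norm interpolators. The estimator of Theorem 5 is of this type, with weights chosen to obtain the exact constant.

### 1.4 Organization

Section 2 introduces the method and its two potential inequalities. Section 3 derives its guarantees. Section 4 treats the minimax risk. All proofs are in the appendix.

## 2 Potential inequalities for a class of two-phase methods

The first phase is plain SGD:
$$x_{s+1}=x_s-\eta f'_{i_s}(x_s),\qquad s=0,\dots,n-1 .$$
Set $\bar x=\frac1n\sum_{s<n}x_s$, $\bar g=\frac1n\sum_{s<n}f'_{i_s}(x_s)$ and $z_0=x_n$.

In the second phase, for $t=0,\dots,m$, draw a fresh index $j_t$ and an independent uniform time $s_t\in\{0,\dots,n-1\}$, and compute
$$\begin{aligned}
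v_t&=\frac{z_t-\gamma b\,\bar g+\gamma\lambda x_0}{1+\gamma\lambda},\\
y_t&=\beta\bar x+(1-\beta)v_t,\\
z_{t+1}&=v_t-\gamma u_t,\qquad u_t=f'_{j_t}(y_t)-b\,f'_{j_t}(x_{s_t}).
\end{aligned}\tag{Replay}$$
The output is $\hat y=\sum_{t=0}^m q^ty_t\big/\sum_{t=0}^m q^t$. The parameters satisfy $\eta,\gamma>0$, $\lambda\ge0$ and $b,\beta,q\in(0,1]$.

The point $z_{m+1}$ is needed only in the analysis, so the method costs $N=n+2m$ gradient evaluations. Drawing the times $s_t$ in advance limits storage to $m$ past iterates.

The analysis of primal averaging compares distinct iterates through convexity alone. Here we keep the last term of (1) between $y_t$ and $x_{s_t}$, and this term pays for the noise in $u_t$. In exchange, the sampling error in $\bar g$ biases the whole second phase. The next lemma controls that bias. Write
$$\Delta=\tfrac1n\sum_{s<n}\mathbb E f(x_s)-f_\star,\qquad Q=\tfrac1n\sum_{s<n}\mathbb E\|f'_{i_s}(x_s)\|^2,\qquad D_t=\mathbb E\|z_t-x_\star\|^2 .$$

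**Lemma 1.** *For any $(H,\tau)$ as in (2),*
$$\Delta+\frac{D_0}{2\eta n}\le\frac{R^2}{2\eta n}+\tau+\frac12\Big(\eta-\frac1H\Big)Q.\tag{3}$$
*If $\kappa:=2\lambda+(1-q)/\gamma>0$, then for $t=0,\dots,m$,*
$$\mathbb E\langle f'(y_t);v_t-x_\star\rangle\le\frac{D_t/q-D_{t+1}}{2\gamma}+\frac\gamma2\mathbb E\|u_t\|^2+\frac{b^2Q/n+\lambda^2R^2}{2\kappa}.\tag{4}$$

The proof is in App. B.1.

## 3 Application to stochastic smooth convex minimization

### 3.1 Over-parameterized models and arbitrary variance at the optimum

**Theorem 2.** *Let $\sigma_\star\ge0$ and $N=20m$ for an integer $m\ge15$. Set $H=L+\frac{\sigma_\star}{R}\sqrt{6N/5}$ and*
$$n=18m,\quad \eta=\frac{10}{9H},\quad \gamma=\frac6H,\quad b=\beta=\frac56,\quad\lambda=0,\quad q=1-\frac{15}n .$$
*Then (Replay) uses $N$ gradient evaluations and satisfies*
$$\mathbb E f(\hat y)-f_\star\le\mathcal B\big(\tfrac65N\big).$$
*In particular, if $\sigma_\star=0$, the parameters do not depend on $R$, and*
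$$\mathbb E f(\hat y)-f_\star\le\frac{5L\|x_0-x_\star\|^2}{12N}.$$

The proof is in App. B.2. Other budgets $N\ge300$ can be rounded down, at a loss of at most 19 evaluations.

For $\sigma_\star=0$, a sharper analysis of primal averaging with step-size $1/L$ could not give this gain. On the one-dimensional Huber function with slope $LR/(N+1)$, its error is exactly $LR^2/(2(N+1))$.

### 3.2 Halving the variance term

**Theorem 3.** *Let $\sigma_\star>0$, and suppose that $\epsilon:=\big(\frac{LR}{\sigma_\star\sqrt N}\big)^{1/3}\le\frac18$. Set*
$$m=\lfloor\epsilon N\rfloor,\quad n=N-2m,\quad\eta=\frac{\epsilon^3}L,\quad\gamma=\frac{\epsilon}{(1-\epsilon)L},\quad\beta=\epsilon,\quad b=q=1,\quad\lambda=\frac{(1+2\epsilon)\sigma_\star}{R\sqrt N}.$$
*Then (Replay) uses $N$ gradient evaluations and satisfies*
$$\mathbb E f(\hat y)-f_\star\le(1+4\epsilon)\,\frac{\sigma_\star R}{2\sqrt N}.$$

The proof is in App. B.3. As $N\to\infty$, this bound is equivalent to $\mathcal B(4N)$.

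## 4 Minimax constants

### 4.1 Positive variance at the optimum

**Theorem 4.** *For all $N\ge1$ and $L,R,\sigma_\star>0$,*
$$\mathcal R_N\ge\frac{\sigma_\star R}{2\sqrt N}-\frac{\sigma_\star^2}{2LN}.$$

The proof is in App. C. Together with Theorem 3, it gives $\mathcal R_N\sim\sigma_\star R/(2\sqrt N)$. To leading order, $N$ gradient evaluations are thus as useful as complete knowledge of $N$ components.

### 4.2 Over-parameterized models

Let $\sigma_\star=0$, so that $C_i=\operatorname{argmin}f_i$ contains $x_\star$ almost surely. Given samples $i_1,\dots,i_N$, we attach a point $X(S)$ to each $S\subseteq[N]:=\{1,\dots,N\}$. Start from $X(\emptyset)=x_0$. For $S\neq\emptyset$, take a weighted average of the points $X(T)$ with $T\subsetneq S$, and project it onto $\bigcap_{j\in S}C_{i_j}$. The estimator is a weighted average of all the $X(S)$. The weights depend only on $N$ and on the sizes of the sets, and are given in App. D.1.

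Somos's quadratic recurrence constant (Finch, 2003) is
$$\mathfrak s=\sqrt{1\sqrt{2\sqrt{3\cdots}}}=\prod_{j\ge1}j^{2^{-j}}=1.6616\ldots$$

**Theorem 5.** *If $\sigma_\star=0$, then for all $N\ge1$,*
$$\frac{\mathfrak s}8\,\frac{LR^2}{N+1}\le\mathcal R_N\le\frac{\mathfrak s}8\,\frac{(N+1)LR^2}{N^2}.$$
*The upper bound holds for the estimator above, which uses neither $L$ nor $R$. The lower bound already holds for finite sums of quadratics, even if the $N$ components are selected adaptively.*

The proof is in App. D. Asymptotically, the largest possible saving in samples over primal averaging is the factor $4/\mathfrak s=2.407\ldots$.

## 5 Conclusion

The guarantee of primal averaging can be improved at equal gradient cost for every value of $\sigma_\star$. The leading constant of the minimax risk is now known for $\sigma_\star=0$ and for every fixed $\sigma_\star>0$. Three questions remain open.

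**Gradient complexity under over-parameterization.** The estimator of Theorem 5 uses exponentially many projections, so its upper bound concerns samples only. For $N$ gradient evaluations, we have shown that the optimal constant lies in $[\mathfrak s/8,\,5/12]$, but we have not determined it.

**One query per sample.** We do not know whether the constant $1/2$ of the over-parameterized case can be lowered when each sample is differentiated only once.

**Small variance.** When $\sigma_\star$ is of order $LR/\sqrt N$, our upper and lower bounds differ by a constant factor.

## Appendix A. Guide to the appendix

Appendices B, C and D are independent, and notation introduced in one of them is local to it. App. B analyzes (Replay) through weighted sums of inequalities. App. C proves Theorem 4, and App. D proves Theorem 5. We write $P_K$ for the Euclidean projection onto a closed convex set $K$.

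## Appendix B. Gradient replay

### B.1 Proof of Lemma 1

Expanding one step of SGD gives
$$\mathbb E\langle f'(x_s);x_s-x_\star\rangle=\frac{\mathbb E\|x_s-x_\star\|^2-\mathbb E\|x_{s+1}-x_\star\|^2}{2\eta}+\frac\eta2\mathbb E\|f'_{i_s}(x_s)\|^2 .$$
Inserting this in (2) and averaging over $s$ proves (3).

For (4), let $e=\bar g-\frac1n\sum_{s<n}f'(x_s)$. This is an average of martingale differences, so $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le Q/n$. Let $\mathbb E_t$ denote expectation over $(j_t,s_t)$ only. Then
$$f'(y_t)=\mathbb E_tu_t+b\bar g-be,\qquad b\bar g=\frac{z_t-v_t}\gamma-\lambda(v_t-x_0).$$
With $r=v_t-x_\star$, it follows that
$$\langle f'(y_t);r\rangle=\mathbb E_t\langle u_t;r\rangle+\tfrac1\gamma\langle z_t-x_\star;r\rangle-\big(\tfrac1\gamma+\lambda\big)\|r\|^2-\langle be+\lambda(x_\star-x_0);r\rangle .$$
The three inner products on the right satisfy
$$\begin{aligned}
\langle u_t;r\rangle&=\tfrac1{2\gamma}\big(\|r\|^2-\|z_{t+1}-x_\star\|^2\big)+\tfrac\gamma2\|u_t\|^2,\\
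\tfrac1\gamma\langle z_t-x_\star;r\rangle&\le\tfrac1{2\gamma q}\|z_t-x_\star\|^2+\tfrac q{2\gamma}\|r\|^2,\\
-\langle be+\lambda(x_\star-x_0);r\rangle&\le\tfrac1{2\kappa}\|be+\lambda(x_\star-x_0)\|^2+\tfrac\kappa2\|r\|^2 .
\end{aligned}$$
The coefficients of $\|r\|^2$ add up to zero by the definition of $\kappa$. Since $\mathbb Ee=0$, we have $\mathbb E\|be+\lambda(x_\star-x_0)\|^2\le b^2Q/n+\lambda^2R^2$. Taking expectations proves (4). ∎

### B.2 Proof of Theorem 2

Fix $t$, and write $A=f'_{j_t}(y_t)$ and $B=f'_{j_t}(x_{s_t})$. Then $u_t=A-\frac56B$ and $\mathbb E\|B\|^2=Q$. We add four inequalities.

- Inequality (1) with $(x,u)=(y_t,x_s)$, averaged over $s$ and weakened using $L\le H$, with weight $\frac56$:
$$\mathbb Ef(y_t)-f_\star\le\Delta+\mathbb E\langle f'(y_t);y_t-\bar x\rangle-\tfrac1{2H}\mathbb E\|A-B\|^2 .$$
- Inequality (2) at $y_t$, with weight $\frac16$:
$$\mathbb Ef(y_t)-f_\star\le\tau+\mathbb E\langle f'(y_t);y_t-x_\star\rangle-\tfrac1{2H}\mathbb E\|A\|^2 .$$
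- Inequality (3), with weight $\frac56$:
$$\Delta\le\tau+\tfrac{9H}{20n}(R^2-D_0)+\tfrac{Q}{18H}.$$
- Inequality (4), in which $\kappa=\frac{5H}{2n}$, with weight $\frac16$:
$$\mathbb E\langle f'(y_t);v_t-x_\star\rangle\le\tfrac H{12}\big(D_t/q-D_{t+1}\big)+\tfrac3H\mathbb E\|u_t\|^2+\tfrac Q{5H}.$$

The inner products cancel because $y_t-\frac56\bar x-\frac16x_\star=\frac16(v_t-x_\star)$. The identity
$$\tfrac56\|A-B\|^2+\tfrac16\|A\|^2=\|u_t\|^2+\tfrac5{36}\|B\|^2$$
shows that the terms in $\|u_t\|^2$ cancel as well. The coefficient of $Q/H$ is $-\frac5{72}+\frac5{108}+\frac16\cdot\frac{5}{36}=0$. In this last computation we use the exact value $\frac{b^2Q}{2\kappa n}=\frac{25}{36}\cdot\frac{Q}{5H}=\frac{5Q}{36H}$ of the final term of (4), rather than its displayed upper bound $\frac{Q}{5H}$. What remains is
$$\mathbb Ef(y_t)-f_\star\le\tau+\frac{3H}{8n}(R^2-D_0)+\frac H{72}\Big(\frac{D_t}q-D_{t+1}\Big).$$

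Multiply by $q^{t+1}$, sum over $t=0,\dots,m$, and divide by $W=\sum_{t=0}^mq^{t+1}$. The last term telescopes, and convexity of $f$ gives
$$\mathbb Ef(\hat y)-f_\star\le\tau+\frac{3HR^2}{8n}+\Big(\frac1{72W}-\frac3{8n}\Big)HD_0 .$$

It remains to check that $W\ge n/27$, which makes the last term nonpositive. We have $q=1-\frac5{6m}\ge\frac{17}{18}$ and $q^m\le e^{-5/6}<0.435$. The map $q\mapsto q-0.435q^2$ increases on $[0,1]$ and exceeds $0.556>\frac59$ at $\frac{17}{18}$. Hence
$$W=\tfrac n{15}\,q(1-q^{m+1})\ge\tfrac n{15}\cdot\tfrac59=\tfrac n{27}.$$
Since $n=\frac9{10}N$, the error is at most $\tau+\frac{HR^2}{2k}$ with $k=\frac65N$. For $H=L+\sigma_\star\sqrt k/R$, this equals $\mathcal B(k)$. ∎

### B.3 Proof of Theorem 3

Let $U=\sigma_\star R/\sqrt N$. Then $\eta=R/(\sigma_\star\sqrt N)$, $LU=\epsilon^3\sigma_\star^2$ and $n\ge(1-2\epsilon)N$. Inequality (3) with $H=1/\eta$ gives
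$$\Delta+\frac{D_0}{2\eta n}\le\frac U{2(1-2\epsilon)}+\frac U{2(1-\epsilon^3)}\le1.2\,U.\tag{5}$$
By (1), $\mathbb E_i\|f_i'(x_s)-f_i'(x_\star)\|^2\le2L(f(x_s)-f_\star)$. The triangle inequality in $L^2$ then yields
$$\sqrt Q\le\sigma_\star+\sqrt{2L\Delta}\le\sigma_\star\big(1+\sqrt{2.4\epsilon^3}\big)\le(1+0.55\epsilon)\sigma_\star .$$
For $\epsilon\le\frac18$, we have $(1+0.55\epsilon)^2\le1+1.2\epsilon\le(1-2\epsilon)(1+2\epsilon)^2$. Therefore $Q/n\le\lambda^2R^2$. Since $\kappa=2\lambda$, the last term of (4) is at most $\lambda R^2/2=(1+2\epsilon)U/2$.

We now add three inequalities.

- Inequality (1) with $(x,u)=(y_t,x_s)$, averaged over $s$, with weight $\epsilon$:
$$\mathbb Ef(y_t)-f_\star\le\Delta+\mathbb E\langle f'(y_t);y_t-\bar x\rangle-\tfrac1{2L}\mathbb E\|u_t\|^2 .$$
- Convexity, with weight $1-\epsilon$:
$$\mathbb Ef(y_t)-f_\star\le\mathbb E\langle f'(y_t);y_t-x_\star\rangle .$$
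- Inequality (4), with weight $1-\epsilon$.

The inner products cancel. So do the terms in $\|u_t\|^2$, because $(1-\epsilon)\gamma=\epsilon/L$. Averaging over $t=0,\dots,m$ and using $(1-\epsilon)(1+2\epsilon)\le1+\epsilon$, we obtain
$$\mathbb Ef(\hat y)-f_\star\le\epsilon\Delta+\frac{(1-\epsilon)^2L}{2\epsilon(m+1)}D_0+(1+\epsilon)\frac U2 .$$
Since $m+1\ge\epsilon n$, the coefficient of $D_0$ is at most $\frac L{2\epsilon^2n}=\frac\epsilon{2\eta n}$. By (5), the right-hand side is at most $1.2\epsilon U+(1+\epsilon)U/2\le(1+4\epsilon)U/2$. ∎

## Appendix C. Lower bound for positive variance: proof of Theorem 4

We hide $x_\star$ in a random spherical code (Shannon, 1959) whose rate is just above the capacity of the observation channel. Let $x_0=0$, $a=\sigma_\star/\sqrt N$ and $r=R-a/L$. The claim is that $\mathcal R_N\ge ar/2$, so we may assume $r>0$.

**The instance.** Fix $t\in(1/\sqrt2,1)$ and numbers $\sqrt2<\rho_1<\rho<(1-t^2)^{-1/2}$. Let $M=\lceil\rho^d\rceil+1$. Draw $c_1,\dots,c_M$ independently and uniformly on the unit sphere of $\mathbb R^d$, and draw $J$ uniformly in $[M]$. With $K=r\operatorname{conv}\{c_1,\dots,c_M\}$, define
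$$f_\xi(x)=\tfrac L2\operatorname{dist}(x,K)^2-\langle\xi;x\rangle,\qquad\xi\sim\mathcal N\big(ac_J,\tfrac{\sigma_\star^2}dI_d\big).$$
These components are convex and $L$-smooth. At $x_\star=Rc_J$, we have $P_Kx_\star=rc_J$, so $f_\xi'(x_\star)=ac_J-\xi$. Thus $x_\star$ minimizes $f$, the variance at $x_\star$ is $\sigma_\star^2$, and $f_\star=-ar-\frac{a^2}{2L}$. Since $\frac L2\delta^2-a\delta\ge-\frac{a^2}{2L}$ for all $\delta$, every $x$ satisfies
$$f(x)-f_\star\ge a\big(r-\langle c_J;P_Kx\rangle\big).$$

**Reduction to the posterior mean.** Give the estimator $c_1,\dots,c_M$ and $\xi_1,\dots,\xi_N$. The posterior law of $J$ depends on the samples only through
$$Y=\frac1{aN}\sum_{l=1}^N\xi_l=c_J+\zeta,\qquad\zeta\sim\mathcal N(0,I_d/d).$$
Let $p(\cdot\mid c)$ be the density of $\mathcal N(c,I_d/d)$, let $p(\cdot)$ be its average over uniform $c$, and set $\Lambda(c)=p(Y\mid c)/p(Y)$. The posterior mean of $c_J$ is $\mu=\sum_k\Lambda(c_k)c_k\big/\sum_k\Lambda(c_k)$. Hence every estimator satisfies
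$$\mathbb E[f(\hat x)-f_\star]\ge ar\Big(1-\mathbb E\max_k\langle\mu;c_k\rangle\Big).\tag{6}$$

**The posterior mean in high dimension.** Let $d\to\infty$, with limits of random variables taken in probability, and set $e=Y/\|Y\|$. We have $\|\zeta\|^2\to1$, $\|Y\|^2\to2$ and $\langle c_J;e\rangle\to1/\sqrt2$. By rotation invariance, $\mathbb E[c_J\mid Y]$ is a multiple of $e$. Bounded convergence then gives $\|\mathbb E[c_J\mid Y]-e/\sqrt2\|\to0$.

Let $p_0$ be the density of $\mathcal N(0,2I_d/d)$. Then
$$\frac1d\log\frac{p(Y\mid c_J)}{p_0(Y)}=\log\sqrt2-\frac{\|\zeta\|^2}2+\frac{\|Y\|^2}4\to\log\sqrt2,\qquad\mathbb E\,\frac{p_0(Y)}{p(Y)}=1 .$$
With Markov's inequality, these facts imply $\delta_d:=\mathbb P(\Lambda(c_J)>\rho_1^d)\to0$.

Given $(J,Y)$, the points $c_k$ with $k\ne J$ are independent and uniform. Weighting their law by $\Lambda$ gives the law of $c_J$ given $Y$. We truncate $\Lambda$ at $\rho_1^d$, as in Chatterjee and Diaconis (2018). The truncated part has second moment at most $\rho_1^d$, and the remainder has mean $\delta_d$. So for every function $\varphi$ with $\|\varphi\|\le1$,
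$$\mathbb E\Big\|\frac1{M-1}\sum_{k\ne J}\Lambda(c_k)\varphi(c_k)-\mathbb E[\varphi(c_J)\mid Y]\Big\|\le\sqrt{\frac{\rho_1^d}{M-1}}+2\delta_d\to0 .$$
Moreover, $\Lambda(c_J)/(M-1)\to0$. Taking $\varphi=1$ and $\varphi(c)=c$ shows that $\|\mu-e/\sqrt2\|\to0$.

**Conclusion.** For $k\neq J$ and $d\ge3$, the variable $\langle c_k;e\rangle$ has density at most $\sqrt d\,(1-s^2)^{(d-3)/2}$ at $s\in[-1,1]$. Therefore
$$\mathbb P\Big(\max_{k\ne J}\langle c_k;e\rangle>t\Big)\le M\sqrt d\,(1-t^2)^{(d-3)/2}\to0 .$$
Also $\langle c_J;e\rangle\to1/\sqrt2<t$. Since $\|\mu\|\le1$, we get $\limsup_d\mathbb E\max_k\langle\mu;c_k\rangle\le t/\sqrt2$. A worst-case error is at least an average error, so (6) gives $\mathcal R_N\ge ar(1-t/\sqrt2)$. Letting $t\downarrow1/\sqrt2$ completes the proof. ∎

## Appendix D. Over-parameterized models: proof of Theorem 5

For integers $p\ge0$, define
$$\phi(p)=\prod_{j\ge1}(p+j)^{2^{-j}},\qquad a_p=\frac{\mathfrak s}{\phi(p)} .$$
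Then $\phi(0)=\mathfrak s$ and $p+1\le\phi(p)\le p+2$, where the upper bound is the weighted AM–GM inequality. Shifting the index $j$ gives, for $p\ge1$,
$$\phi(p-1)^2=p\,\phi(p),\qquad\text{equivalently}\qquad p\,a_{p-1}^2=\mathfrak s\,a_p.\tag{7}$$

### D.1 The weights and the estimator

**Lemma 6.** *There exist $\pi_1,\dots,\pi_N>0$ and $F_{k,l}\ge0$ for $0\le l<k\le N$ such that, for all $1\le k,p\le N$,*
$$\sum_{j=1}^N\pi_j\tbinom{j-1}{p-1}=\tbinom{N-1}{p-1}a_{p-1},\tag{8}$$
$$E_{k,p}:=\sum_{l<k}F_{k,l}\Big[\tbinom kp-\tbinom lp\Big]\ge\frac N{\mathfrak s}\,a_{p-1}\,\pi_k\tbinom{k-1}{p-1},\tag{9}$$
$$\sum_{l<k}F_{k,l}-\sum_{j>k}F_{j,k}=\pi_k.\tag{10}$$

*Proof.* We first write $(a_p)$ as the moment sequence of a nondecreasing density. Let $\Gamma_j$, $j\ge1$, be independent gamma variables with shapes $2^{-j}$ and unit scale. Their sum $\Gamma$ is a standard exponential variable. By the classical independence of a sum of gamma variables from its proportions, $\Gamma$ is independent of $A=\sum_j\Gamma_j/(j\Gamma)\in(0,1)$.

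The variable $e^{-A\Gamma}$ has $p$-th moment $\prod_j(1+p/j)^{-2^{-j}}=a_p$. Its density on $(0,1)$ is
$$w(t)=\mathbb E\big[A^{-1}t^{1/A-1}\big].$$
This function is nondecreasing. By dominated convergence, it is continuous and $w(0+)=0$. Moreover, $w(1-)=\lim_p(p+1)a_p=\mathfrak s$. Thus $\nu=dw/\mathfrak s$ is a probability measure on $(0,1)$, and integration by parts gives
$$\int(1-t^p)\,d\nu(t)=p\,a_{p-1}/\mathfrak s .$$

Let $B_{n,t}(k)=\binom nkt^k(1-t)^{n-k}$, and recall that $\sum_kB_{n,t}(k)\binom kp=\binom npt^p$. Define
$$\pi_k=\int_0^1B_{N-1,t}(k-1)\,w(t)\,dt,\qquad G_k=\int_0^1B_{N-1,t}(k-1)(1-t)\,w(t)\,dt,$$
$$F_{k,l}=\frac{N\pi_k}k\int B_{k,t}(l)\,d\nu(t)+G_k\mathbf 1_{\{l=k-1\}} .$$
Identity (8) is immediate. Using $\frac pk\binom kp=\binom{k-1}{p-1}$, we find
$$E_{k,p}=\Big(\frac N{\mathfrak s}a_{p-1}\pi_k+G_k\Big)\tbinom{k-1}{p-1},$$
which implies (9). Summing over $k$ and using (7) gives
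$$\sum_kE_{k,p}=\tbinom Npa_p+\tbinom{N-1}{p-1}(a_{p-1}-a_p)=\tbinom{N-1}pa_p+\tbinom{N-1}{p-1}a_{p-1}=\sum_k\pi_k\tbinom kp .$$
By the definition of $E_{k,p}$, the same sum equals $\sum_{k\ge1}\big(\sum_{l<k}F_{k,l}-\sum_{j>k}F_{j,k}\big)\binom kp$. The matrix $\big(\binom kp\big)_{1\le k,p\le N}$ is triangular with unit diagonal, so (10) follows. ∎

By (8) with $p=1$, the $\pi_k$ sum to one. Summing (10) over $k$ then gives $\sum_kF_{k,0}=1$. For $k\ge1$, set
$$d_k=\sum_{l<k}F_{k,l}-\frac{\pi_k}2=\frac12\Big(\sum_{l<k}F_{k,l}+\sum_{j>k}F_{j,k}\Big)>0 .$$
Define positive numbers by $Z_0=1$ and $d_kZ_k=\sum_{l<k}F_{k,l}Z_l$. The sum $\sum_{l<k}F_{k,l}(Z_k-Z_l)$ over all pairs equals $\frac12\sum_k\pi_kZ_k$ by this recursion. By (10), it also equals $\sum_k\pi_kZ_k-1$. Hence $\sum_k\pi_kZ_k=2$.

Write $\operatorname{avg}$ for a uniform average. Set $X(\emptyset)=x_0$ and, for $|S|=k\in[N]$,
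$$c(S)=\sum_{l<k}\frac{F_{k,l}Z_l}{d_kZ_k}\operatorname*{avg}_{T\subset S,\,|T|=l}X(T),\qquad X(S)=P_{\bigcap_{j\in S}C_{i_j}}\big(c(S)\big).$$
The estimator is
$$\hat x=\sum_{k=1}^N\frac{\pi_kZ_k}2\operatorname*{avg}_{S\subseteq[N],\,|S|=k}X(S).$$
Both $c(S)$ and $\hat x$ are convex combinations. In particular, $\|X(S)-x_\star\|\le R$ by induction.

### D.2 Upper bound

**A potential inequality.** Let $Y(S)=Z_{|S|}(X(S)-x_\star)$ and $Y_k=Y([k])$. Since $x_\star$ belongs to the set onto which we project,
$$\langle c(S)-x_\star;X(S)-x_\star\rangle\ge\|X(S)-x_\star\|^2 .$$
The point $X(S)$ is a symmetric function of the samples indexed by $S$. Multiplying by $d_kZ_k^2$ and taking expectations therefore gives
$$\sum_{l<k}F_{k,l}\,\mathbb E\langle Y_l;Y_k\rangle\ge d_k\,\mathbb E\|Y_k\|^2 .$$
Expanding the squares and summing over all pairs $l<k$, we obtain
$$\sum_{l<k}F_{k,l}\,\mathbb E\|Y_k-Y_l\|^2=\|Y_0\|^2+2\sum_{k\ge1}d_k\mathbb E\|Y_k\|^2-2\sum_{l<k}F_{k,l}\mathbb E\langle Y_l;Y_k\rangle\le R^2 .$$

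**Orthogonal decomposition.** Draw one more independent index $i_{N+1}$, and define $X(S)$ and $Y(S)$ in the same way for all $S\subseteq[N+1]$ with $|S|\le N$. The decomposition of Hoeffding (1948) states that, for $|S|=k$,
$$Y(S)=\sum_{U\subseteq S}y_{k,|U|}(U).$$
Here $y_{k,p}$ is a symmetric function of $p$ samples with zero mean in each argument. Terms attached to different sets $U$ are orthogonal in $L^2$, also across different values of $k$.

The difference $Y_k-Y_l$ contains the term $y_{k,|U|}(U)$ unchanged whenever $U\subseteq[k]$ and $U\not\subseteq[l]$. There are $\binom kp-\binom lp$ such sets of size $p$. The potential inequality thus implies
$$\sum_{1\le p\le k\le N}E_{k,p}\,\|y_{k,p}\|_{L^2}^2\le R^2.\tag{11}$$

**Comparison with a minimizer of the new component.** Define $x'$ by the formula for $\hat x$, but average over the sets $S\subseteq[N+1]$ of size $k$ that contain $N+1$. Then $x'\in C_{i_{N+1}}$ by convexity. Since $\hat x$ is independent of $i_{N+1}$, smoothness gives
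$$\mathbb Ef(\hat x)-f_\star=\mathbb E\big[f_{i_{N+1}}(\hat x)-f_{i_{N+1}}(x')\big]\le\tfrac L2\,\mathbb E\|x'-\hat x\|^2 .$$
Moreover,
$$2(x'-\hat x)=\sum_k\pi_k\Big[\operatorname*{avg}_{|S|=k,\ N+1\in S}Y(S)-\operatorname*{avg}_{|S|=k,\ N+1\notin S}Y(S)\Big].$$
In the bracket, the term with $U=\emptyset$ cancels. For $|U|=p\ge1$, the coefficient of $y_{k,p}(U)$ is

- $\binom{k-1}{p-1}\big/\binom N{p-1}$ for each of the $\binom N{p-1}$ sets that contain $N+1$;
- $\big[\binom{k-1}p-\binom kp\big]\big/\binom Np=-\binom{k-1}{p-1}\big/\binom Np$ for each of the $\binom Np$ other sets.

We also have $\binom N{p-1}^{-1}+\binom Np^{-1}=\frac{N+1}N\binom{N-1}{p-1}^{-1}$. Therefore
$$\begin{aligned}
4\,\mathbb E\|x'-\hat x\|^2&=\frac{N+1}N\sum_{p=1}^N\tbinom{N-1}{p-1}^{-1}\Big\|\sum_{k\ge p}\pi_k\tbinom{k-1}{p-1}y_{k,p}\Big\|_{L^2}^2\\
&\le\frac{N+1}N\sum_{1\le p\le k\le N}a_{p-1}\pi_k\tbinom{k-1}{p-1}\|y_{k,p}\|_{L^2}^2\\
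&\le\frac{\mathfrak s(N+1)}{N^2}R^2 .
\end{aligned}$$
The first inequality is Cauchy–Schwarz together with (8). The second uses (9) and (11). This proves the upper bound. ∎

### D.3 Lower bound

**The instance.** Let $M>N$. Consider the Euclidean space with orthonormal basis $\{e_S:S\subseteq[M],\ |S|\le N\}$. For $0\le p\le N$, define $\vartheta_p\in(0,\frac\pi2]$ by $\cot^2\vartheta_p=2(N-p)/\phi(p)$. For $j\notin S$ and $|S|=p$, let
$$v_{j,S}=\sin\vartheta_p\,e_S-\cos\vartheta_p\,e_{S\cup\{j\}},$$
where the second term is absent if $p=N$. For fixed $j$, these unit vectors have disjoint supports. The functions
$$f_j(x)=\frac L2\sum_{S\not\ni j}\langle v_{j,S};x-Re_\emptyset\rangle^2,\qquad j\in[M],$$
are therefore convex and $L$-smooth, and all of them vanish at $Re_\emptyset$. Let $f=\frac1M\sum_jf_j$. The method starts from $x_0=0$ and receives components $f_j\circ O$, where $O$ is a uniformly random orthogonal matrix.

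**A symmetry of the observations.** Fix $J\subseteq[M]$ with $|J|\le N$. Let $h_p=\prod_{l<p}\tan\vartheta_l$ and $\psi=\sum_{S\subseteq J}h_{|S|}e_S$. Let $V_J$ be the orthogonal complement of $\psi$ in $\operatorname{span}\{e_S:S\subseteq J\}$, and let $\Omega_J=2P_{V_J}-I$.

Take $j\in J$ and $S\not\ni j$. If $S\subseteq J$, then $\langle v_{j,S};\psi\rangle=0$, so $v_{j,S}\in V_J$. Otherwise, $v_{j,S}$ is orthogonal to both $V_J$ and $e_\emptyset$. Hence $f_j\circ\Omega_J=f_j$.

Condition on the random choices of the method, including any sampled indices. The map $O\mapsto\Omega_JO$ preserves the law of $O$ and every component indexed by $J$. It therefore preserves the event that $J$ is the set of observed indices, as well as the output $\hat x$ on that event. This remains true under adaptive selection. Conditionally on the event, $O\hat x$ and $\Omega_JO\hat x$ have the same law. Their midpoint lies in $V_J$, so by convexity the conditional expected error is at least $\min_{V_J}f$.

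**The error on $V_J$.** Let $x\in V_J$ and write $x-Re_\emptyset=\sum_{S\subseteq J}r_Se_S$. Orthogonality to $\psi$ means that $\sum_Sh_{|S|}r_S=-R$. For $j\notin J$, the Cauchy–Schwarz inequality gives
$$f_j(x)\ge\frac L2\sum_{S\subseteq J}r_S^2\sin^2\vartheta_{|S|}\ge\frac{LR^2}{2T},\qquad T=\sum_{p=0}^N\binom Np\frac{h_p^2}{\sin^2\vartheta_p}.$$
By (7), $\phi(l)/(l+1)=\phi(l+1)/\phi(l)$. Hence
$$\binom Nph_p^2=2^{-p}\prod_{l<p}\frac{\phi(l)}{l+1}=\frac{\phi(p)}{2^p\,\mathfrak s}.$$
Using $\sin^{-2}\vartheta_p=1+2(N-p)/\phi(p)$ and $\phi(p)\le p+2$, we get
$$T=\sum_{p=0}^N\frac{\phi(p)+2(N-p)}{2^p\,\mathfrak s}\le\frac{4(N+1)}{\mathfrak s}.$$
At least $M-N$ indices lie outside $J$. The expected error, averaged over $O$, is therefore at least
$$\Big(1-\frac NM\Big)\frac{\mathfrak s\,LR^2}{8(N+1)}.$$
Letting $M\to\infty$ completes the proof. ∎
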